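# Tensor Block Model: The weakest tail condition for unconstrained profile likelihood clustering

Claude

*Autonomous unpublished manuscript*

## 1 Accuracy

Let $K\ge2$, and let $\mathcal Y\in\mathbb R^{d\times\cdots\times d}$ be an order-$K$ tensor with $N=d^K$ independent entries and

$$\mathbb E[\mathcal Y]=f(\mathcal C\times_1 M_1^*\times_2\cdots\times_K M_K^*).$$

Here $f=b'$ is the link and $M_k^*\in\{0,1\}^{d\times R_k}$ are the true memberships. Write $Y_i=\mu_i+\varepsilon_i$ for an entry with mean $\mu_i$, and $\nu_a=f(c_a)$ for the mean of the true block $a$. Throughout, $\operatorname{Var}(\varepsilon_i)\le\sigma^2$, the $R_k\ge2$ are fixed, and every true cluster has at least $\tau d$ members for a fixed $\tau>0$. Put $R=\max_kR_k$. Limits are taken as $d\to\infty$, and the core may vary with $d$.

A *box* is a nonempty set $B=I_1\times\cdots\times I_K$ with arbitrary $I_k\subseteq[d]$. Put $S_B=\sum_{i\in B}\varepsilon_i$. Let $h$ be the convex conjugate of $b$. The estimator $\hat M$ is any maximizer, with no constraint on cluster sizes, of the profile likelihood

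$$F(M)=\sum_{B\text{ a block of }M}|B|\,h(\bar Y_B).$$

The likelihood may be misspecified.

Let $D^{(k)}_{ar}$ be the fraction of mode-$k$ indices with true label $a$ and label $r$ under $M$. Let $\Delta_{kar}$ be the largest absolute difference between corresponding entries of the mode-$k$ slices $a$ and $r$ of $\nu$. Define

$$\mathrm{MCR}(M)=\max_{k,\,r,\,a\ne a'}\min\{D^{(k)}_{ar},D^{(k)}_{a'r}\},\qquad \delta=\min_{k,\,a\ne r}\Delta_{kar}^2>0,\qquad \omega=d^{K-1}\delta .$$

An estimator *fails* if its MCR is at least $\tau/R$ with probability tending to one.

Hu [1] bounds the MCR for sub-Gaussian data. That note ends by asking for the weakest condition for accuracy, and doubts that bounded variance is enough. We answer a precise form of the question: **for a given link, which noise tails make $\hat M$ consistent whenever $\omega\to\infty$?** The scale $\omega\to\infty$ is the Gaussian benchmark. With Gaussian noise and gaps of order $\sqrt\delta$, labelling one slice is a test between laws at squared distance $O(\omega)$.

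**Assumption (H).** The data lie in an interval $I$ on which $h$ is finite. The function $h$ is differentiable on a compact interval $J\subset\operatorname{int}I$, and the true means lie in a fixed nondegenerate compact interval $J_0\subset\operatorname{int}J$. Moreover,

$$\operatorname{dev}(y,\mu):=h(y)-h(\mu)-h'(\mu)(y-\mu)\asymp H(|y-\mu|)\qquad(y\in I,\ \mu\in J),$$

where $H$ is continuous, $H(x)=x^2$ on $[0,1]$, $H(x)/x$ is nondecreasing, and $H(2x)\le CH(x)$.

We assume (H) throughout. For $x\ge1$, least squares has $H(x)=x^2$, the Poisson criterion has $H(x)=x\log(ex)$, and the negative binomial criterion has $H(x)=x$. On $J$, (H) gives $\operatorname{dev}(\mu,\mu')\asymp(\mu-\mu')^2$. Adding $\operatorname{dev}(\mu,\mu')$ and $\operatorname{dev}(\mu',\mu)$ shows that $h'$ is Lipschitz on $J$.

Two more terms are needed for the converse results.

- *I.i.d. noise* has a common law, not depending on $d$, with $\mu+\varepsilon_i\in I$ for all $\mu\in J_0$.
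- A core is *local* if $\max_a|\nu_a-\mu_0|\le C\sqrt\delta$ for a fixed $\mu_0\in\operatorname{int}J_0$. An example is $\nu=\mu_0+\sqrt\delta\,\nu^0$, with $\nu^0$ fixed and of gap one.

Let $\bar P(u)=\sup_{d,i}\mathbb P(|\varepsilon_i|>u)$. The condition that answers the question is

$$\sup_{u\ge1}\Psi(u)\bar P(u)<\infty,\qquad\text{where}\quad\Psi(u)=\max_{1\le x\le u}\Big(\frac ux\Big)^{K+1}H(x)^K. \tag{W}$$

**Theorem 1.1.**

*(a) If (W) holds and $\omega\to\infty$, then $\mathrm{MCR}(\hat M)=O_P(1/\omega)$. If also $K\ge3$, then $\mathrm{MCR}(\hat M)=O_P(e^{-c\omega})$, and all labels are recovered up to permutation with probability tending to one once $\omega\ge C\log d$.*

*(b) If the noise is i.i.d. and violates (W), there are dimensions $d\to\infty$ and local cores with $\omega\to\infty$ along which $\hat M$ fails.*

When $H(x)\asymp x^q$ for $x\ge 1$, condition (W) asks for a weak moment of order $\max\{K+1,qK\}$. Since $\Psi(u)\ge u^{K+1}$, no link satisfying (H) can do with fewer than $K+1$ weak moments.

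*Proof.* We use Lemmas 1–4 below. Let $\bar\mu_{(i)}$ be the average true mean over the block of $M$ that contains $i$. Define

$$L(M)=\sum_i(\mu_i-\bar\mu_{(i)})^2,\qquad \Gamma=\max_{\text{boxes }B}|B|\,H(|S_B|/|B|).$$

**1. Consistency.** Under (W), $\bar P(u)=O(u^{-K-1})$. Lemma 3(i) with $\alpha=K+1$ then gives, uniformly over boxes,

$$|S_B|=O_P\big(\sqrt{d\max\{|B|,d\}}\big). \tag{1}$$

So boxes of volume at least $d$ contribute $O_P(d)$ to $\Gamma$.

For a volume $m\le d$, let $x_m\ge1$ solve $H(x_m)=d/m$. Since $\Psi(u)/u^{K+1}$ is nondecreasing, (W) gives a constant $\lambda_0\ge1$ with

$$\bar P(\lambda_0u)\le1/\Psi(u)\le(x_m/u)^{K+1}(m/d)^K\qquad(u\ge x_m).$$

By Lemma 3(ii) and the doubling property of $H$, these boxes also contribute $O_P(d)$. Thus $\Gamma=O_P(d)$. Lemma 1 yields $L(\hat M)=O_P(d)$ and $\mathrm{MCR}(\hat M)=O_P(1/\omega)$.

**2. The exponential rate.** Let $K\ge3$ and fix $\theta>0$. Work, for large $d$, on an event of probability at least $1-\theta$ where the bounds of part 1 hold. Only the constants written $C_\theta$ depend on $\theta$. By Lemma 1(iii), relabel $\hat M$ so that $o(d)$ indices are misclassified.

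Let $A_{ar}$ be the set of entries with true block label $a$ and fitted block label $r$. It is a box or is empty. Let $\hat\nu_r$ be the data average on the fitted block $r$. Since $|A_{rr}|\ge(\tau d/2)^K$, the bound on $L(\hat M)$ and (1) give

$$\xi:=\max_r|\hat\nu_r-\nu_r|\le C_\theta\, d^{(1-K)/2}.$$

In particular $\hat\nu_r\in J$ and $\xi\le\sqrt\delta$.

Let $n_{kar}$ count the mode-$k$ indices with true label $a$ and fitted label $r\ne a$. Put

$$n=\sum n_{kar},\qquad Q=d^{K-1}\sum n_{kar}\Delta_{kar}^2\ \ge\ n\omega .$$

In $F(M^*)$, bound $h$ below on the true block $a$ by its tangent at $\hat\nu_a$. Then $F(\hat M)\ge F(M^*)$ implies

$$\sum_{a\ne r}|A_{ar}|\{\operatorname{dev}(\nu_a,\hat\nu_r)-\operatorname{dev}(\nu_a,\hat\nu_a)\}\le\sum_{a\ne r}\{h'(\hat\nu_r)-h'(\hat\nu_a)\}S_{A_{ar}}. \tag{2}$$

The left side is at least

$$c\sum_{a\ne r}|A_{ar}|(\nu_a-\nu_r)^2-C\xi^2nd^{K-1}\ \ge\ cQ-C_\theta n .$$

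For the last step, keep the terms in which $a$ and $r$ differ on one mode $k$ only and the other labels attain $\Delta_{ka_kr_k}$.

For the right side, fix a nonempty $A_{ar}$ with $a\ne r$. Among the modes with $a_k\ne r_k$, choose $k$ to maximize $\Delta=\Delta_{ka_kr_k}$, and put $n_0=n_{ka_kr_k}$. Then $|h'(\hat\nu_r)-h'(\hat\nu_a)|\le C\Delta$.

Call a box a *strip* if one side is a single index and the other sides are true clusters. If $a$ and $r$ differ on a second mode, then $|A_{ar}|\le n_0nd^{K-2}$. Otherwise $A_{ar}$ is a union of $n_0$ strips, less at most $K-1$ disjoint boxes, each of volume at most $n_0nd^{K-2}$. Because $K\ge3$, this volume bound is at least $d$. So (1) bounds the sum over each such box by $C_\theta\sqrt{n_0nd^{K-1}}$.

For a constant $\eta>0$, define

$$X=\sum_{\Delta'}\ \sum_{\text{strips }V}\Delta'\big(|S_V|-\eta\Delta' d^{K-1}\big)_+ ,$$

where $\Delta'$ runs over the boundedly many gaps $\Delta_{kar}$. This quantity does not depend on $\hat M$, and

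$$\Delta|S_{A_{ar}}|\le\eta Q+X+C_\theta\sqrt{Qn}.$$

Since $n\le Q/\omega$, inequality (2) gives $cQ\le C\eta Q+CX+C_\theta Q/\sqrt\omega$. Fix $\eta$ small, independently of $\theta$. For large $d$ we obtain $n\le Q\le CX$.

To bound $X$, set to zero all noise entries exceeding $x=d^{(K-1)/2}/\log d$ in absolute value. As $K\ge3$, we have $N\bar P(x)\to0$, so with probability tending to one nothing changes. After truncation, a strip sum has mean $O(d^{K-1}x^{-K})=o(d^{(K-1)/2})$. By Bernstein's inequality, $Z=S_V/d^{(K-1)/2}$ satisfies

$$\mathbb P(|Z|>y)\le2\exp(-c\min\{y^2,y\log d\})\qquad(y\ge1).$$

Each term of $X$ equals $(y/\eta)(|Z|-y)_+$ with $y=\eta\Delta'd^{(K-1)/2}\ge\eta\sqrt\omega$. There are $O(d)$ terms. Integrating the tail and applying Markov's inequality gives

$$n/d=O_P\big(\exp(-c\min\{\omega,\sqrt\omega\log d\})\big).$$

Now $\mathrm{MCR}(\hat M)\le n/d$, which proves the rate when $\omega\le\log^2d$. For larger $\omega$ the bound is $o_P(1/d)$, so $n=0$ with probability tending to one. The same holds whenever $\omega\ge(2/c)\log d$.

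**3. Necessity.** Let $p$ be the larger of $\mathbb P(\varepsilon_i>u)$ and $\mathbb P(\varepsilon_i<-u)$. If (W) is violated, there is a sequence of pairs $1\le x\le u$ along which

$$\rho:=(u/x)^{K+1}H(x)^Kp\to\infty .$$

Put

$$t=\lfloor(u/x)^{1/(K-1)}\rfloor,\qquad \Lambda=t^KH(u/t^{K-1}),\qquad d=\lceil(t\sqrt\rho/p)^{1/K}\rceil .$$

Then $d\to\infty$ and $Np/t\ge\sqrt\rho\to\infty$. Chebyshev's inequality gives $p\le\sigma^2/t^{K-1}$, so eventually $t\le d$.

We have $\Lambda\ge t^KH(x)$ and $(u/x)^{K+1}\le(2t)^{K^2-1}$. Hence $\rho\le C\Lambda^Kp/t$, and therefore $d\le C\Lambda\rho^{-1/(2K)}$. Take a local core with $\omega=\min\{\rho^{1/(4K)},\log d\}$. Then $d+N\delta=d(1+\omega)=o(\Lambda)$, and Lemma 4 shows that $\hat M$ fails. ∎

For polynomial tails we can also find how much extra signal is needed when (W) is violated.

**Theorem 1.2.** *Let $\alpha>2$, $q\ge1$, and*

$$\gamma=\max\Big\{1,\ \frac{qK}{\alpha},\ \frac{K^2}{(K-1)\alpha+1}\Big\}.$$

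*(a) If $\bar P(u)=O(u^{-\alpha})$ and $H(x)=O(x^q)$ at infinity, then $\mathrm{MCR}(\hat M)=O_P(d^{\gamma-K}/\delta)$.*

*(b) Suppose the noise is i.i.d., with $\bar P(u)\ge cu^{-\alpha}$ and $H(x)\ge cx^q$ for large $u$ and $x$. If $\gamma>1$, then $\hat M$ fails for every local core with $\delta=o(d^{\gamma-K})$.*

*Proof.*

**1. Upper bound.** By Lemma 1 it suffices to show that $\Gamma=O_P(d^\gamma)$.

Let $\alpha\ge K+1$. Boxes of volume $m\ge d$ are handled by (1). For $m\le d$, Lemma 3(ii) applies with $x_m=(d/m)^{K/\alpha}$, and $mH(x_m)\le Cd^{\max\{1,qK/\alpha\}}$.

Let $\alpha<K+1$, and put

$$\kappa=\frac{(K-1)\alpha+1}{K\alpha}>\frac12,\qquad m_*=d^{K^2/((K-1)\alpha+1)} .$$

Then $m_*^\kappa=d^{K/\alpha}$, and Lemma 3(i) reads

$$|S_B|/m=O_P\big(\min\{1,\sqrt{d/m}\}+(m_*/m)^\kappa\big),\qquad m=|B|. \tag{3}$$

The first term contributes $O_P(d)$ to $\Gamma$. For the second, $mH((m_*/m)^\kappa)$ is at most $m_*$ when $m\ge m_*$. When $m\le m_*$, it is at most $Cm(m_*/m)^{q\kappa}\le C\max\{m_*,d^{qK/\alpha}\}$.

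**2. Lower bound.** Let $\rho\to\infty$ slowly. If $\gamma=qK/\alpha$, take $t=1$ and $u=(N/\rho)^{1/\alpha}$. Otherwise take $t=\lfloor(N/\rho)^{1/((K-1)\alpha+1)}\rfloor\le d$ and $u=t^{K-1}$.

In both cases $N\bar P(u)/t\ge c\rho$ and $t^KH(u/t^{K-1})\ge cd^\gamma\rho^{-C}$. Since $d+N\delta=o(d^\gamma)$, Lemma 4 applies if $\rho$ grows slowly enough. ∎

**Lemma 1.** *For every membership $M$:*

*(i) $L(M)\ge\frac12\tau^{K-1}N\delta\,\mathrm{MCR}(M)$.*

*(ii) If $F(M)\ge F(M^*)$, then $L(M)\le C\Gamma$.*

*(iii) If $\mathrm{MCR}(M)<\tau/R$, then after relabelling, $D^{(k)}_{aa}\ge\tau/R$ and $D^{(k)}_{ar}\le\mathrm{MCR}(M)$ for all $k$ and $a\ne r$.*

*Proof.* (i) Suppose the MCR is attained at $k,r,a,a'$. Form $d\cdot\mathrm{MCR}(M)$ disjoint pairs of mode-$k$ indices with label $r$, each pair having true labels $a$ and $a'$. Choose true clusters on the other modes that attain $\Delta_{kaa'}$. Each pair then has at least $(\tau d)^{K-1}$ completions. Each completion gives two entries in one block of $M$ whose means differ by at least $\sqrt\delta$. These two entries contribute at least $\delta/2$ to $L(M)$.

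(ii) Expanding $h$ at the average true mean $\bar\mu_B$ of each block gives

$$F(M)-\sum_i\{h(\mu_i)+h'(\mu_i)\varepsilon_i\}=-\sum_i\operatorname{dev}(\mu_i,\bar\mu_{(i)})+\sum_i\{h'(\bar\mu_{(i)})-h'(\mu_i)\}\varepsilon_i+\sum_B|B|\operatorname{dev}(\bar Y_B,\bar\mu_B).$$

At $M^*$ the right side is nonnegative. Let $A$ run over the at most $R^{2K}$ boxes obtained by intersecting a block of $M$ with a true block. Let $w_A$ be the value of $|\mu_i-\bar\mu_{(i)}|$ on $A$. Then $F(M)\ge F(M^*)$ implies

$$L(M)\le C\sum_Aw_A|S_A|+C\sum_{B\text{ a block of }M}|B|H(|S_B|/|B|). \tag{4}$$

For $0\le w\le|J|$ and $x\ge0$, we have $wx\le\eta w^2+C_\eta H(x)$. For $x\le1$ this is the arithmetic–geometric mean inequality, and for $x\ge1$ it follows from $H(x)\ge x$. Apply it with $x=|S_A|/|A|$ and a small $\eta$. The claim follows because $L(M)=\sum_A|A|w_A^2$.

(iii) Each true label $a$ has some $r(a)$ with $D^{(k)}_{a,r(a)}\ge\tau/R$. By the definition of the MCR, every other entry in column $r(a)$ is at most $\mathrm{MCR}(M)$. So $a\mapsto r(a)$ is a bijection, and we relabel by it. ∎

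**Lemma 2.** *For each $\theta>0$ there is a constant $C$ such that the following holds with probability at least $1-\theta$. For every box $B$ of volume $m$ and all $u,p$ with $\bar P(u)\le p\le d/m$, the number $t$ of entries of $B$ with $|\varepsilon_i|>u$ satisfies*

$$t\le Cpd^K,\qquad t\le Cd\Big(\frac{pm}d\Big)^{\frac1{K+1}},\qquad t\le2m^{1/K}+Cd\Big(\frac{pm}d\Big)^{\frac1{K+1/2}}. \tag{5}$$

*Proof.* The randomized probability integral transform gives independent uniform variables $U_i$ such that $|\varepsilon_i|>u$ implies $U_i\le\bar P(u)$.

For a set $T$ of $t\ge1$ entries, let $n_1,\dots,n_K\le t$ be the sizes of its coordinate projections. Put

$$v=\prod_kn_k,\qquad\pi(T)=\eta\,\frac tv\prod_k\binom d{n_k}^{-1/t}.$$

Given $t$ and the $n_k$, there are at most $(ev/t)^t\prod_k\binom d{n_k}$ such sets. Hence the probability that some $T$ has $\max_{i\in T}U_i\le\pi(T)$ is at most $\sum_{t\ge1}t^K(e\eta)^t$. This is below $\theta$ for small $\eta$.

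Off that event, take $T$ to be the set of exceedances in $B$, if there are any. Then $p>\pi(T)$, so

$$t\le\eta^{-1}pv\prod_k\binom d{n_k}^{1/t},\qquad v\le\min\{m,t^K\}.$$

If $t>d$, the product is at most $2^K$. Then $t\le Cpm$, which implies all of (5).

If $t\le d$, each factor is at most $ed/t$, because $s\mapsto(ed/s)^s$ increases on $(0,d]$. Thus $t^{K+1}\le Cpvd^K$. The two bounds on $v$ give the first two inequalities.

If in addition $t>2m^{1/K}$, the smallest $n_k$ is below $t/2$. Its factor is then at most $(2ed/t)^{1/2}$. Hence $t\le Cpm(d/t)^{K-1/2}$, which gives the third inequality. ∎

**Lemma 3.** *Write $m=|B|$ and $W_\alpha(m)=m^{(1-1/\alpha)/K}d^{K/\alpha}$.*

*(i) If $2<\alpha\le K+1$ and $\bar P(u)=O(u^{-\alpha})$, then uniformly over all boxes,*
$$|S_B|=O_P\big(\min\{m,\sqrt{md}\}+W_\alpha(m)\big).$$

*(ii) Suppose that a constant $\lambda_0$ and numbers $x_m\ge1$ satisfy $\bar P(\lambda_0u)\le(x_m/u)^{K+1}(m/d)^K$ for all $m\le d$ and $u\ge x_m$. Then $|S_B|=O_P(mx_m)$ uniformly over boxes with $m\le d$.*

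*Proof.* Work on the event of Lemma 2, with $2<\alpha\le K+1$. Suppose that $\bar P(u)\le(\lambda/u)^\alpha$ for $u\ge x$, and that $m(\lambda/x)^\alpha\le d$. We claim

$$\sum_{i\in B}|\varepsilon_i|\mathbf 1\{|\varepsilon_i|>x\}\le C\lambda W_\alpha(m). \tag{6}$$

By scaling, take $\lambda=1$. The left side is at most $2\sum_uu\,t(u)$, where $u$ runs over $x,2x,4x,\dots$ and $t(u)$ counts the exceedances of $u$ in $B$. Apply (5) with $p=u^{-\alpha}$. Put $u_*=(d^Km^{-1/K})^{1/\alpha}$, so that $u_*m^{1/K}=W_\alpha(m)$.

- By the first bound in (5), the terms with $u>u_*$ sum to at most $Cu_*^{1-\alpha}d^K=CW_\alpha(m)$.
- If $\alpha<K+1$, the second bound controls the terms with $u\le u_*$ by an increasing geometric series. Its sum is at most $Cu_*(u_*^{-\alpha}md^K)^{1/(K+1)}=CW_\alpha(m)$.
- If $\alpha=K+1$, use the third bound for $u\le u_*$. Its first part sums to at most $Cu_*m^{1/K}$. Its second part gives a decreasing geometric series, since $K+1/2<\alpha$. Because $x^{-\alpha}m/d\le1$, the sum of that series is at most $Cdx(x^{-\alpha}m/d)^{1/\alpha}=CW_{K+1}(m)$.

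This proves (6).

For (ii), rescale the noise so that $\lambda_0=1$. Apply (6) with $\alpha=K+1$, $x=x_m$ and $\lambda=x_m(m/d)^{K/(K+1)}$. Then $\lambda W_{K+1}(m)=mx_m$. The entries not counted in (6) also contribute at most $mx_m$.

For (i), rescale so that $\bar P(u)\le u^{-\alpha}$. Apply (6) with $\lambda=1$ and $x=\max\{1,(m/d)^{1/\alpha}\}$. If $m\le d$, the remaining entries contribute at most $m$.

If $m>d$, the variables $\varepsilon_i\mathbf 1\{|\varepsilon_i|\le x\}$ have bounded variances and means of size at most $Cx^{1-\alpha}=Cxd/m$. Use Bernstein's inequality and a union bound over the at most $2^{Kd}$ boxes. With probability at least $1-2e^{-d}$, every truncated box sum is at most $C(\sqrt{md}+xd)\le C\sqrt{md}$ in absolute value. ∎

**Lemma 4.** *Let the core be local, and let $1\le t\le d$ be an integer. Suppose that $\mathbb P(\varepsilon_i>u)\ge p$ for all $i$, or that $\mathbb P(\varepsilon_i<-u)\ge p$ for all $i$. Assume*

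$$Np/t\to\infty,\qquad\Lambda:=t^KH(u/t^{K-1})\gg d+N\delta .$$

*Then, with probability tending to one, some membership whose clusters all have at least $t$ members has larger $F$ than every membership with $\mathrm{MCR}<\tau/R$.*

*Proof.* We treat the upper tail; the lower tail is symmetric. Put $x=u/t^{K-1}$.

First, $u^2/t^{K-1}\to\infty$. If $x\le1$, this ratio equals $\Lambda/t$. If $x>1$, it is at least $u$, which diverges because $\Lambda\le u^KH(u)$. Together with $p\le\sigma^2/u^2$ and $Np/t\to\infty$, this gives $t=o(d)$.

With probability tending to one, at least $t$ noise entries exceed $u$. Choose a box $B_0$ with all sides of size $t$ that contains $t$ of them, by a rule depending only on the set of exceedances. Given that set, the other entries are independent. For large $d$ they have conditional means at least $-2\sigma^2/u$ and conditional variances at most $2\sigma^2$. Hence, with probability tending to one,

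$$S_{B_0}\ge tu-2\sigma^2t^K/u-O_P(t^{K/2})\ge tu/2 .$$

The gap $\delta$ is bounded and is $o(H(x))$, so $\sqrt\delta=o(x)$. It follows that $\bar Y_{B_0}-\mu_0\ge x/4$.

For every membership $M$,

$$F(M)=F_0+\sum_B|B|\operatorname{dev}(\bar Y_B,\mu_0),$$

where $F_0$ does not depend on $M$. Use the sides of $B_0$ as clusters, and split the remaining indices evenly. This membership has $F-F_0\ge c\Lambda$.

On the other hand, symmetrization and the maximal inequality for Rademacher sums give

$$\mathbb E\max_B|S_B|\le2\sqrt{2\log2^{Kd+1}}\;\mathbb E\Big(\sum_i\varepsilon_i^2\Big)^{1/2}\le C\sqrt{Nd}. \tag{7}$$

If $\mathrm{MCR}(M)<\tau/R$, every block of $M$ has volume at least $cN$ by Lemma 1(iii). Its data average is then within $C\sqrt\delta+O_P(\sqrt{d/N})$ of $\mu_0$. Uniformly over such $M$, we get $F(M)-F_0=O_P(N\delta+d)=o_P(\Lambda)$. ∎

## 2 Discussion

The results concern the global maximizer of $F$, with equal mode dimensions and fixed numbers of clusters. They make no computational claim, and the exponential rate is proved only for $K\ge3$.

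### 2.1 Least squares criterion

For least squares, (W) is a weak moment of order $2K$, and $\gamma=\max\{1,2K/\alpha\}$. The obstruction is a single large entry placed in a block of its own.

Wang and Zeng [2] analyze this estimator under sub-Gaussian noise. In the same setting, Han, Luo, Wang and Zhang [3] locate the statistical limit of exact recovery at $\delta\approx d^{1-K}$, up to a logarithm, and prove exponential error bounds. Part 2 of the proof of Theorem 1.1 is a local argument of that kind. Lemma 1 follows the Bickel–Chen scheme used in [1, 2, 4].

For the quadratic criterion, $\Gamma$ is at most the squared injective norm of the noise. Lucca and Pesenti [5] show that the expected norm has order $\sqrt d+\mathbb E\max_i|\varepsilon_i|$ for i.i.d. entries with more than two moments. With Lemma 1, their theorem already gives the quadratic, i.i.d. case of our polynomial upper bounds. Auddy and Yuan [6] study heavy-tail thresholds for rank-one estimation. Zhou and Zhu [7] find a sharp threshold for unconstrained least squares in sparse multilayer networks.

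The split into small and large entries goes back to Kahn and Szemerédi [8], and Lemma 2 is a discrepancy bound in that tradition. Its third inequality is what avoids a logarithmic loss at exactly $K+1$ moments.

### 2.2 Exponential family criteria

The main new content concerns non-quadratic links, for which the injective norm can give the wrong threshold. We have $\Psi(u)\asymp u^{K+1}$ exactly when $H(x)=O(x^{1+1/K})$. This gives the following table.

| Criterion | $H(x)$, $x\ge1$ | Weak moment in (W) | $\gamma$ at tail index $\alpha>2$ |
|---|---|---|---|
| Least squares | $x^2$ | $2K$ | $\max\{1,\,2K/\alpha\}$ |
| Poisson | $x\log(ex)$ | $K+1$ | $\max\{1,\,K^2/((K-1)\alpha+1)\}$ |
| Negative binomial | $x$ | $K+1$ | same as Poisson |

For the Poisson row, apply Theorem 1.2(b) with $q=1$, and part (a) with $q$ slightly above 1. Both give the same $\gamma$.

The exponent $K+1$ is not caused by the largest entry. For the Poisson criterion with $K<\alpha<K+1$, every single entry has deviance $o_P(d)$, yet $\hat M$ fails for some sequences with $\omega\to\infty$.

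The cause is collective. Any $t$ entries of size $t^{K-1}$ fit in a box of volume $t^K$ and shift its mean by one. Every criterion in (H) gains order $t^K$ from that box. The gain reaches the scale $d$ at $t=d^{1/K}$. At that value, the array contains $t$ such entries when the tail probability at $u=t^{K-1}$ is of order $t/d^K=u^{-(K+1)}$.

Under (H), $\Psi$ grows at most polynomially. So (W) holds automatically for correctly specified Poisson and negative binomial data, although these are not sub-Gaussian.

### 2.3 How small a cluster may the search allow?

Flynn and Perry [4] prove consistency for matrices under a Lindeberg condition, with the search restricted to clusters of linear size. The proof in [1] also applies its lower bound on cluster proportions to the candidate memberships. Blanchard, Jaffe and Zhivotovskiy [9] trace the inconsistency of heavy-tailed $k$-means to very small clusters, and ask for the sharpest balance constraint in that problem.

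For the block model with $2<\alpha<K+1$, the sharp constraint can be computed, and it does not depend on the link. For $s\le\tau d$, let $\hat M_s$ maximize $F$ over memberships whose clusters all have at least $s$ members.

**Theorem 2.1.** *Consider local cores with $\omega\to\infty$.*

*(a) If $s\ge cd$, bounded variance alone gives $\mathrm{MCR}(\hat M_s)=O_P(\omega^{-1/2})$.*

*(b) Let the noise be i.i.d. with $\bar P(u)\asymp u^{-\alpha}$ at infinity, where $2<\alpha<K+1$. Put*

$$s_*=d^{(2K-\alpha)/((K-2)\alpha+2)}.$$

*If $s\ge cs_*$, then $\mathrm{MCR}(\hat M_s)=O_P(\omega^{-1/2})$. If $s=o(s_*)$, then $\hat M_s$ fails for some local cores with $\omega\to\infty$.*

*Proof.*

**1. Upper bounds.** The true membership is feasible, so (4) applies to $\hat M_s$. For a local core, $w_A\le C\sqrt\delta$. By (7), the first sum in (4) is $O_P(d\sqrt\omega)$. The second sum involves only boxes of volume at least $s^K$. In case (a) it is $O_P(d)$, again by (7).

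In case (b), the function $g(m)=m(m_*/m)^{2\kappa}$ is a decreasing power of $m$. It satisfies $g(m_*)=m_*\gg d$ and $g(s_*^K)=d$. Hence $s_*^K\gg m_*$, and (3) shows that the second sum is again $O_P(d)$. In both cases $L(\hat M_s)=O_P(d\sqrt\omega)$, and Lemma 1(i) gives the rate.

**2. Lower bound.** Choose an integer $t=o(s_*)$ with $t\ge\max\{s,m_*^{1/K}\}$. Note that $t\le d$ eventually, since $s_*=o(d)$. Put $u=(N/(\rho t))^{1/\alpha}$, with $\rho\to\infty$ slowly. Then

$$N\bar P(u)/t\ge c\rho,\qquad u/t^{K-1}=\rho^{-1/\alpha}(m_*/t^K)^\kappa\le1,\qquad\Lambda=\rho^{-2/\alpha}g(t^K)\gg d .$$

Take $\omega\to\infty$ so slowly that $\delta\to0$ and $d\omega=o(\Lambda)$. The membership supplied by Lemma 4 is feasible because $t\ge s$. Therefore $\hat M_s$ fails. ∎

For local cores, this settles the doubt raised in [1]. Bounded variance suffices when the search is balanced. It does not suffice for the unconstrained estimator, which needs (W).
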